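\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\sm}{softmax}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RD}{\mathrm{R.D.}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Learning and Forgetting Without Slots:\\ Short Proofs for Value Learning and Retention Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head can learn what its inputs mean before it learns where to attend. Bhandarkar and McClelland (2025) proved this for a minimal transformer and for its counterpart built from a modern Hopfield network (MHN): with keys and queries frozen, gradient descent teaches the value matrix the case of every letter. We prove their theorem in about a page, for both models and for a step-size range twelve times as large. The proof rests on one conditional expectation and on the exchange of one letter in a context. Next, we consider their other theorem, on retention decay in the 1-winner MHN. We show that its formula is false in part of the stated parameter range. Under the random-replacement idealization used in the original proof, we give an elementary proof of a corrected formula, with the same error term, over the whole range.
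\end{abstract}

\section{Introduction}

Memory and attention are usually implemented by giving each item its own storage location, or \emph{slot}. The modern Hopfield network (MHN) holds items in connection weights instead \cite{krotov}, and its retrieval step has the form of transformer attention \cite{ramsauer}. Bhandarkar and McClelland \cite{bm} use this correspondence to build slot-free models of both functions, and they give one theorem about each.

How much calculation do these theorems need? Each is presented as the principal result of its half of \cite{bm}, so we treat both. We know of no proofs other than the original ones.

\textbf{1. Values can be learned while attention is frozen.} Theorem 7 of \cite{bm}, called there the central result, states that the value matrix converges to the matrix of case labels. Its proof first shows that both models attend uniformly, a reduction that we keep and reprove. It then computes the gradient entry by entry, integrates it to an auxiliary loss, and shows that loss to be convex. Finally, it diagonalizes two matrices, takes Schur complements, and combines a convergence theorem for convex optimization with strong convexity.

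In Section \ref{sec:values} we replace everything after the reduction by two observations. First, the mean label given the \emph{whole context} is the label matrix applied to the average token, so the error obeys a linear recursion. Second, any letter can be exchanged for any other in some context, so the recursion contracts. The entries of the Hessian are never computed. Recursions of this kind are standard for the least-mean-squares rule \cite{widrow,defossez}. The study of the value matrix as a least-squares problem under uniform attention also appears, for topic models, in the work of Li, Li and Risteski \cite{li}.

\textbf{2. A finite memory forgets geometrically.} Theorem 1 of \cite{bm} gives the amplitude and rate of this decay, using a Gaussian approximation and extreme value theory. It cannot be proved as printed: we give a counterexample in Section \ref{sec:memory}. We then obtain the correct amplitude from the method of types \cite{cover}. The device of locating a maximum by equating a rate function to the logarithm of the number of samples is familiar from the random energy model \cite{derrida} and from its application to associative memories \cite{lucibello}. Like the original argument, our positive result treats the overwritten slot as uniformly random. The counterexample needs no such idealization.

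\section{Value Learning in the Transformer and Its MHN-Based Variant}\label{sec:values}

\subsection{Task and Model Design}

\paragraph{The Case Sequence Task.} Fix integers $1\le C<L$ and let $d=3L$. Tokens are the standard basis vectors of $\RR^d$. The first $2L$ are \emph{letters}, one lowercase and one uppercase for each of $L$ types. The other $L$ are probes naming the types. A context $x_1,\dots,x_C$ is drawn uniformly from the sequences of letters of distinct types. The probe $x_q$ names the type of a uniformly chosen context letter. The target $y$ is that letter's case label, $[1,0]^T$ for lowercase and $[0,1]^T$ for uppercase. Let $W^\star\in\RR^{2\times d}$ send each letter to its case label and each probe to $0$.

\paragraph{The two models.} The matrices $W_K,W_Q\in\RR^{N\times d}$ have independent $\mathcal N(0,1/N)$ entries and are frozen. Write $k_i=W_Kx_i$ and $q=W_Qx_q$. Both models output $\hat y=W_V\tilde x$, with $\tilde x$ defined as follows.
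\begin{enumerate}
\item \textbf{Baseline transformer.} Here $\tilde x=\sum_{i=1}^C\sm(k_1^Tq,\dots,k_C^Tq)_i\,x_i$.
\item \textbf{MHN-based transformer.} There are $C$ hidden neurons. For each sequence, fast weights $W_{HK}\in\RR^{C\times N}$ and $W_{IH}\in\RR^{d\times C}$ are drawn afresh, with independent $\Unif[0,a_0]$ and $\Unif[0,1]$ entries respectively. When $x_i$ arrives, neuron $r$ receives $(W_{HK}k_i)_r$, and an input projection adds $1$ at one neuron $\pi(i)$. The neurons $\pi(1),\dots,\pi(C)$ are distinct. The neuron with the largest total replaces its row of $W_{HK}$ by $k_i^T$ and its column of $W_{IH}$ by $x_i$. After the context, $\tilde x=W_{IH}\sm(W_{HK}q)$.
\end{enumerate}
The distinctness of the $\pi(i)$ is the property of input projections used in \cite[proof of Lemma 8]{bm}, and we take it as their definition. For $C\ge2$ it requires the assignment to depend on the sequence, since a fixed assignment of $L>C$ lowercase letters to $C$ neurons has a collision. As in that proof, the hypothesis $a_0\ll1$ means $a_0\to0$.

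\paragraph{Training.} The initial matrix $W_V^{(0)}$ is bounded by a constant. Each step draws $B$ fresh independent sequences and descends the loss $\frac1{2B}\sum_b\|\hat y^{(b)}-y^{(b)}\|^2$. Writing $\langle\cdot\rangle$ for the batch average,
\begin{equation}\label{eq:sgd}
W_V^{(t+1)}=W_V^{(t)}-\eta\left(W_V^{(t)}\langle\tilde x\tilde x^T\rangle-\langle y\tilde x^T\rangle\right).
\end{equation}
Let $E_t\in\RR^{2\times2L}$ consist of the letter columns of $W_V^{(t)}-W^\star$.

\subsection{Mathematical Analysis}

\begin{thm}\label{thm:values}
Let $0<\eta<4L$. There is $\rho=\rho(C,L,\eta)<1$ such that, in either model, for every $T\ge0$ and $\epsilon>0$,
\[
P\left(\norm{E_T}_F\le\rho^T\norm{E_0}_F+\epsilon\right)\longrightarrow1
\]
as $N,B\to\infty$ and $a_0\to0$, at any relative rates. Thus, in this limit, training takes every lowercase column of $W_V$ to $[1,0]^T$ and every uppercase column to $[0,1]^T$, at a geometric rate.
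\end{thm}

This contains Theorem 7 of \cite{bm}, whose proof takes the limits in the same order. That theorem assumes $\eta<C^2/(2\gamma d)$, where $\gamma=C/(2L)$ is the probability that a given letter occurs in the context; this is the condition $\eta<C/3$.

We first check that both models read out the average token $\bar x:=\frac1C\sum_{i=1}^Cx_i$.

\begin{lemma}\label{lem:uniform}
In either model, $\tilde x\in[0,1]^d$ and $\tilde x-\bar x\to0$ in probability.
\end{lemma}

\begin{proof}
The vector $\tilde x$ is always a convex combination of points of $[0,1]^d$. Fix one of the finitely many input sequences. If $u$ is independent of $k_i$, then $\EE(k_i^Tu)^2=\EE\norm{u}^2/N$. This is $1/N$ when $u$ is $q$ or another key, and at most $a_0^2$ when $u$ is an initial row of $W_{HK}$. So all these finitely many inner products tend to $0$ in probability. In particular, the baseline attention weights tend to $1/C$.

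In the MHN, when all these inner products lie in $(-\frac12,\frac12)$, neuron $\pi(i)$ wins at step $i$ for every $i$. The $C$ neurons then hold exactly the $C$ pairs $(k_i,x_i)$, and $\tilde x$ equals its baseline value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Let $\Sigma=\EE[\bar x\bar x^T]$. The queried letter is uniform among the context letters, so
\begin{equation}\label{eq:key}
\EE[y\mid x_1,\dots,x_C]=W^\star\bar x,\qquad\text{and hence}\qquad\EE[y\bar x^T]=W^\star\Sigma.
\end{equation}
By Lemma \ref{lem:uniform} and bounded convergence, replacing $\tilde x$ by $\bar x$ changes the two averages in \eqref{eq:sgd} by $o(1)$ in expected norm, uniformly in $B$. They then become averages of independent bounded terms whose law does not depend on $N$ or $a_0$. By the law of large numbers they tend in probability to $\Sigma$ and $W^\star\Sigma$. For fixed $t$, \eqref{eq:sgd} also shows that $W_V^{(t)}$ is bounded. Since $\Sigma$ vanishes outside its $2L\times2L$ letter block $S$, we obtain
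\begin{equation}\label{eq:recursion}
E_{t+1}=E_t(I-\eta S)+o_P(1),
\end{equation}
where $o_P(1)$ tends to $0$ in probability.

The matrix $S$ is positive semidefinite. Its entries are nonnegative and its $j$th row sums to $\EE\bar x_j=1/(2L)$, so its eigenvalues are at most $1/(2L)$. To exclude the eigenvalue $0$, suppose $v^TSv=0$. Then the entries of $v$ sum to zero over every context. Given letters $i$ and $j$, choose $C-1$ letters of distinct types, avoiding the types of $i$ and $j$; this is possible because $C-1\le L-2$. Adding either $i$ or $j$ produces a context, so $v_i=v_j$. Thus $v$ is constant, and having sum zero over a context, it is $0$.

Consequently $\rho:=\norm{I-\eta S}_{\mathrm{op}}<1$. Applying \eqref{eq:recursion} $T$ times gives $\norm{E_T}_F\le\rho^T\norm{E_0}_F+o_P(1)$.
\end{proof}

\begin{rem}
The proof is uniform for $\eta$ in a compact subinterval of $(0,4L)$, so it covers step sizes $\eta=\Theta(1)$ below $C/3$ that vary with $N$ and $B$. Limiting columns of the same case coincide. Those of opposite cases are orthogonal, and they become opposite vectors after their mean $[\frac12,\frac12]^T$ is subtracted. This is the alignment structure described in \cite{bm}.
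\end{rem}

\section{Retention Decay in the 1-Winner MHN}\label{sec:memory}

We now turn from attention to memory. This section is independent of the previous one.

\subsection{Model Design}

We write $n,h,s,k$ for the parameters $n_v,n_h,s_v,k_v$ of \cite{bm}. The sparsity $s\in(0,1)$ is fixed, $h$ is large, and implied constants depend only on $s$. Training patterns are independent uniform elements of $\{0,1\}^n$ with $k=sn$ ones, and each overwrites one of $h$ slots. A cue of level $c$ retains a random $m=ck$ of a pattern's ones. The network returns a stored pattern of largest overlap with the cue, breaking ties without reference to the deleted bits. Accuracy is the overlap of the output with the full pattern, divided by $k$. The raw difference $\RD(a)$ is the expected accuracy for the $a$th most recent pattern minus that for a fresh \emph{pseudo-pattern}, in the limit of long training.

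\paragraph{Replacement rules.} The simulated network of \cite{bm} uses \emph{best-match replacement}: a new pattern overwrites the slot that it activates most. The proof there treats stored patterns as independent and gives each slot probability $1/h$ of being overwritten at each step. We formalize this as \emph{random replacement}: the overwritten slots are uniform, and independent of each other and of the patterns.

\paragraph{The printed formula.} For $\epsilon\in(0,1)$, put
\[
\theta=\frac{\log\left(1-(1-h^{-1-\epsilon})^{1/(h-1)}\right)}{k\log s},\qquad
\Delta_0=\sqrt{\frac{2c(1-s)\log h}{n}},\qquad
\omega=\frac{\log\log h}{\log h}.
\]
Theorem 1 of \cite{bm} assumes $h\le e^{c_0n}$ with $c_0\ll s\log(1/s)$. It asserts that $\theta\ll1$ and that, for $c>\theta$,
\begin{equation}\label{eq:printed}
\RD(a)=(1-s-\Delta_0)(1-1/h)^{a-1}+O(\omega).
\end{equation}

\paragraph{The corrected amplitude.} The condition $c>\theta$ rearranges to
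\begin{equation}\label{eq:cue}
1-(1-s^m)^{h-1}<h^{-1-\epsilon}.
\end{equation}
It implies $s^m<1/h$, and so $\log h<m\log(1/s)<n$. For $0\le t\le(1-s)m$, define
\[
J(t)=mD\Big(s+\frac tm\Big)+(n-m)D\Big(s-\frac t{n-m}\Big),\qquad
D(u)=u\log\frac us+(1-u)\log\frac{1-u}{1-s}.
\]
The function $J$ is continuous and convex, and it increases strictly from $0$ to at least $m\log(1/s)$. Hence there is a unique $t_*$ with $J(t_*)=\log h$. Since $D''\ge4$, we have $J(t)\ge2t^2/m$, so $t_*\le\sqrt{n\log h}$. Set
\[
\Delta=\frac{1-s}{1-cs}\cdot\frac{t_*}{k}.
\]

\subsection{Theoretical Analysis}

\begin{thm}\label{thm:memory}
If $h\le e^{c_0n}$, then $\theta\le3c_0/(s\log(1/s))$. Under random replacement, for all $\theta<c\le1$ and $a\ge1$,
\[
\RD(a)=(1-s-\Delta)(1-1/h)^{a-1}+O(\omega).
\]
\end{thm}

The only asymptotic estimate needed is the following.

\begin{prop}\label{prop:max}
Let $c>\theta$. Let each of $X_1,\dots,X_h$ be distributed as the overlap of a fixed cue with a uniform pattern, and let $M=\max_iX_i$. Then $\EE M\le ms+t_*+O(k\omega)$. If the $X_i$ are independent, then $\EE M=ms+t_*+O(k\omega)$.
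\end{prop}

\begin{proof}
Let $\beta_r(j)=\binom rjs^j(1-s)^{r-j}$. Then $\beta_r(j)e^{rD(j/r)}$ is the probability of the mode of a $\mathrm{Binomial}(r,j/r)$ variable, so it lies in $[\frac1{r+1},1]$. Since $P(X_i=j)=\beta_m(j)\beta_{n-m}(k-j)/\beta_n(k)$, every integer $j\in[ms,m]$ satisfies
\[
(n+1)^{-2}e^{-J(j-ms)}\le P(X_i=j)\le(n+1)e^{-J(j-ms)}.
\]
Define $\delta$ by $h^\delta=(n+1)^3$. By convexity, $J(t)\ge(1+\delta)\log h$ for $t\ge(1+\delta)t_*$. A union bound over $i$ and $j$ gives $P(M>ms+(1+\delta)t_*)\le1/(n+1)$. As $M\le n$, we get $\EE M\le ms+(1+\delta)t_*+1$.

Now assume independence and let $j=\lfloor ms+(1-\delta)t_*\rfloor$. If $j\le ms$, then $\EE M\ge\EE X_1=ms\ge j$. Otherwise convexity gives $J(j-ms)\le(1-\delta)\log h$, so $P(X_i=j)\ge(n+1)/h$ and $P(M<j)\le e^{-n-1}$. In both cases $\EE M\ge j-1$.

The error in each direction is therefore at most $\delta t_*+2$, and
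\[
\frac{\delta t_*+2}{k}\le\frac{3\log(n+1)}{s\sqrt{n\log h}}+\frac2{sn}=O(\omega),
\]
because $n>\log h$ and $\log(n+1)/\sqrt n$ is decreasing for $n\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Bernoulli's inequality gives $1-(1-h^{-1-\epsilon})^{1/(h-1)}\ge h^{-1-\epsilon}/(h-1)\ge h^{-3}$, which yields the bound on $\theta$.

Let $b$ be the expected accuracy for a pseudo-pattern. The stored patterns are independent and uniform, so the output's overlap with the cue is the maximum $M$ of Proposition \ref{prop:max}. Given the cue and the output, the $k-m$ deleted ones are uniform among the remaining $n-m$ positions, of which the output occupies $k-M$. Therefore
\[
b=\frac1k\,\EE\left[M+\frac{(k-m)(k-M)}{n-m}\right]
=s+\frac{1-s}{1-cs}\cdot\frac{\EE M-ms}{k}=s+\Delta+O(\omega).
\]

We now split into cases as in \cite{bm}, conditioning on the sequence of overwritten slots. The pattern of age $a$ survives with probability $(1-1/h)^{a-1}$. If it has been overwritten, it is independent of the stored patterns and its expected accuracy is exactly $b$. If it survives, it is retrieved unless another stored pattern contains its cue. Each of the other $h-1$ does so independently with probability $\prod_{i=0}^{m-1}\frac{k-i}{n-i}\le s^m$. By \eqref{eq:cue}, retrieval fails with probability less than $h^{-1-\epsilon}$. Thus
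\[
\RD(a)=\left(1-b+O(h^{-1-\epsilon})\right)(1-1/h)^{a-1}.\qedhere
\]
\end{proof}

\begin{cor}
Under random replacement, the printed formula \eqref{eq:printed} holds whenever $c>\theta$ and $n\ge(\log h)^3/(\log\log h)^2$. Under either replacement rule, it is false for $c=a=1$ and $h=\lfloor e^{\sqrt n}\rfloor$, where $s$ is any fixed rational in $(0,1)$ and $n\to\infty$ with $sn$ an integer.
\end{cor}

\begin{proof}
In the first range, both $\Delta$ and $\Delta_0$ are $O(\sqrt{(\log h)/n})=O(\omega)$.

In the second, $h\le e^{c_0n}$ eventually holds for every $c_0>0$, and $\theta\to0$. So the hypotheses of \cite{bm} are met. The newest pattern is retrieved perfectly from its full cue. The $h$ possible outputs each have $k$ ones and are independent of the pseudo-pattern. The upper bound in Proposition \ref{prop:max} therefore applies under either rule, and gives
\[
\RD(1)\ge1-s-t_*/k-O(\omega).
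\]
Here $m=k$ and $t_*=o(n)$, so Taylor's formula gives $J(t_*)\sim t_*^2/(2ns^2(1-s)^2)$. Hence $t_*/k\sim\sqrt{1-s}\,\Delta_0$. It follows that $\RD(1)$ exceeds $1-s-\Delta_0$ by at least a positive constant times $n^{-1/4}$, whereas $\omega=O(n^{-1/2}\log n)$.
\end{proof}

\section{Discussion}

The short proof of Theorem \ref{thm:values} shows why frozen attention suffices for learning values. A model that attends uniformly cannot tell which letter was queried, so its best prediction is the average of the labels in the context. By \eqref{eq:key}, the correct value matrix produces exactly this average. The hypothesis $C<L$ enters only in the exchange of letters, which shows that no other choice of letter columns does so.

For memory, the factor $\sqrt{1-s}$ in the counterexample arises because patterns have exactly $k$ ones. Their overlaps are hypergeometric, with a smaller variance than the binomial approximation used in \cite{bm}. The correction changes the amplitude of the retention curve and leaves its geometric form intact. Under best-match replacement, however, a pattern's survival depends on what else is stored. Neither the argument of \cite{bm} nor ours controls this dependence, and we do not claim Theorem \ref{thm:memory} for that rule.

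\end{document}
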